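# Clipping with Few Samples: The Critical Batch Size under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study memoryless stochastic gradient methods, such as clipped and normalized SGD, on $(L_0,L_1)$-smooth objectives with noise variance at most $\sigma_0^2+\sigma_1^2\|\nabla F\|^2$. Such methods can diverge when $\sigma_1>1$, and the known remedy is a batch of order $\sigma_1^2$. We ask for the smallest batch size $B$ at which *some* memoryless rule converges, and show that it is $\Theta(\sigma_1)$. For $B\ge 6\sqrt{1+\sigma_1^2}$, an explicit signed combination of clipped gradients converges in every dimension and from every initial point. For $B\le\pi\sigma_1/4$, every bounded rule fails on a quadratic, and no rule has finite worst-case expected complexity at all initial gaps. Rules with nonnegative weights need $B>\sigma_1^2\ln2$. Between the two scales, the best possible slowdown is $\exp(\Theta(\sigma_1^2/B))$.

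## 1 Introduction

When the curvature of an objective $F$ grows with its gradient, a stochastic gradient method has to limit the length of its steps. The simplest way is to clip or normalize. With a mini-batch, these methods have the form
$$
w_{t+1}=w_t-\phi(g_{t,1},\dots,g_{t,B}),\tag{Rule}
$$
where the $g_{t,i}$ are independent stochastic gradients at $w_t$ and $\phi$ is a fixed map. The same form covers per-sample clipping, majority votes, medians and trimmed means. We consider it under the noise model
$$
\mathbb E[g(w)]=\nabla F(w),\qquad \mathbb E\|g(w)-\nabla F(w)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(w)\|^2.\tag{Affine-var}
$$

Faw, Rout, Caramanis and Shakkottai [FRCS23] showed that clipped and normalized SGD can fail on a quadratic once $\sigma_1>1$. They also observed that averaging about $\sigma_1^2$ samples brings the multiplicative noise below $1$.

Their counterexample suggests that so large a batch is unavoidable. Its oracle points in the correct direction with probability about $1/\sigma_1^2$, so a batch of size $o(\sigma_1^2)$ typically contains only wrong directions. This leads to our question:

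> *How large must the batch be for some memoryless rule to converge?*

The answer is of order $\sigma_1$. In particular, a rule with bounded steps can converge even when, in most iterations, every sample points the wrong way.

### 1.1 Contributions

The mean step of (Rule) is a polynomial of degree $B$ in the law of the stochastic gradient. A bounded polynomial of degree $B$ can respond to an event of probability $1/B^2$, but not to a much rarer one. We turn both halves of this fact into optimization results.

(a) **Convergence when $B\gtrsim\sigma_1$.** In Section 4 we construct a rule that converges for all $B\ge6\sqrt{1+\sigma_1^2}$. Its complexity is linear in the initial gap $\Delta$, which it does not need to know. The leading term of its sample complexity is optimal.

(b) **Failure when $B\lesssim\sigma_1$.** In Section 6 we show that every bounded rule fails if $\sigma_1>\cot(\pi/4B)$, and that unbounded steps do not restore finite expected complexity. For $B=1$ this condition is $\sigma_1>1$. The familiar rules listed above already fail when $B\le\sigma_1^2\ln 2$.

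(c) **The cost of a small batch.** Consider rules with steps of length at most $1/L_1$, tuned to all problem parameters. For a fixed large $\sigma_1$ and $B\ge 6\sqrt{1+\sigma_1^2}$, the optimal coefficient of $\Delta L_1/\varepsilon$ in the iteration complexity is $\exp(\Theta(\sigma_1^2/B))$, up to constant factors. When $B=o(\sigma_1)$, the complexity is at least of order $(\Delta L_1/\varepsilon)^{2-o(1)}$.

## 2 Related Works

**Convergence under affine variance.** The $(L_0,L_1)$-smoothness condition comes from [ZHSJ20, ZJFW20], where clipping is analyzed under bounded noise. Under (Affine-var), Jin et al. [JZWW21] analyze normalized momentum with batch size $\Theta(\sigma_1^2)$. Liu and Zhou [LZ25] treat heavy-tailed noise, again with a batch that depends on $\sigma_1$. Lobanov and Koloskova [LK26] analyze mini-batch clipping and normalization under strong growth. AdaGrad-Norm converges with $B=1$ [FRCS23, WZMC23], but it remembers past gradients and is not of the form (Rule).

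**Lower bounds.** The negative results of [FRCS23] concern particular algorithms. So do the mini-batch clipping bound of [CBL23] and the extension to step-size sequences in [NSC+26]. The closest result to ours is by Crawshaw and Liu [CL25]. They prove a nearly quadratic lower bound in $\Delta L_1$ for single-sample updates $\phi(g)=\alpha(g)g$. Their noise satisfies an almost sure affine bound and their steps may be unbounded, so our Theorem 7 does not contain their theorem. It establishes the same phenomenon for every batch size $o(\sigma_1)$.

**Polynomial methods.** The square-root saving has the same origin as in approximate inclusion–exclusion [LN90] and the approximate degree of OR [NS94]. The exponential cost parallels the tradeoff between degree and weight in [BW17]. Signed polynomial coefficients are also used to estimate unseen species [WY19]. Our random thresholds are borrowed from priority sampling [DLT07], and Lemma 10 adapts the truncation argument of [NR76].

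## 3 Problem Setting

Let $F:\mathbb R^d\to\mathbb R$ be differentiable, and let $L_0\ge0$ and $L_1>0$.

**Assumption 1 (Finite gap).** $F(w_1)-\inf F\le\Delta<\infty$.

**Assumption 2 ($(L_0,L_1)$-smoothness).** If $\|w'-w\|\le1/L_1$, then
$$\|\nabla F(w')-\nabla F(w)\|\le(L_0+L_1\|\nabla F(w)\|)\|w'-w\|.$$

**Assumption 3 (Oracle).** Given the past, $g_{t,1},\dots,g_{t,B}$ are independent and identically distributed, and satisfy (Affine-var) at $w_t$.

Integrating Assumption 2 along a segment gives, for $\|w'-w\|\le1/L_1$,
$$
F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac12(L_0+L_1\|\nabla F(w)\|)\|w'-w\|^2.\tag{1}
$$

A *rule* is any Borel map $\phi:(\mathbb R^d)^B\to\mathbb R^d$. We measure it by the number of steps needed to reach an $\varepsilon$-stationary point,
$$T_\varepsilon=\inf\{t\ge0:\|\nabla F(w_{t+1})\|\le\varepsilon\}.$$

## 4 Convergence with a batch of size $O(\sigma_1)$

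**Theorem 1.** *Let $B\ge6\sqrt{1+\sigma_1^2}$ and $\varepsilon>0$. The rule (Signed-clip) below satisfies $\|\phi\|\le1/L_1$ and does not depend on $\Delta$. Under Assumptions 1–3,*
$$
\mathbb E[T_\varepsilon]\le C\,\frac{\Delta L_0\sigma_0^2}{B\varepsilon^4}+e^{C(1+\sigma_1^2/B)}\left(\frac{\Delta L_1}{\varepsilon}+\frac{\Delta L_0}{\varepsilon^2}+\frac{\Delta L_1\sigma_0^2}{\varepsilon^3}\right),
$$
*where $C$ is an absolute constant. If $\sigma_0=0$, the same rule also gives $\nabla F(w_t)\to0$ almost surely.*

To define the rule, set
$$
k=\min\{\lfloor B/2\rfloor,\ \lceil3+36\sigma_1^2/B\rceil\},\qquad n=2k-1,\qquad G=\lfloor B/2k\rfloor,\qquad S^2=1+\sigma_1^2/G.
$$
Then $k\ge3$, and
$$
(n+1)G\ge B/2,\qquad 9S^2\le(k+1)^2.\tag{2}
$$
For the second inequality, if $k=\lfloor B/2\rfloor$ then $k+1\ge B/2\ge3S$. Otherwise $9S^2\le9+36k\sigma_1^2/B\le9+k(k-3)\le k^2$.

Let $\beta_j(p)=n\binom{n-1}{j-1}p^{j-1}(1-p)^{n-j}$ be the density of the $j$-th smallest of $n$ independent uniform variables on $[0,1]$. The coefficients of the rule come from the following lemma, proved with an explicit formula in Appendix B.

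**Lemma 2.** *There is a probability density $A=\sum_{j=1}^na_j\beta_j$ on $[0,1]$, with real coefficients $a_j$, such that*
$$
\rho:=\frac{\int_0^1 p^2A(p)\,dp}{\int_0^1 pA(p)\,dp}=\frac4{(k+1)^2+2},\qquad A\le n^2,\qquad \Lambda:=\sum_j|a_j|\le n^24^n.
$$

Integrating $A$ shows that $\sum_ja_j=1$.

Let $y_0,\dots,y_n$ be the averages of $n+1$ disjoint groups of $G$ samples from the batch. Give $y_i$ the *priority* $\|y_i\|/U_i$, where the $U_i$ are independent and uniform on $(0,1)$. Let $Y^{(i)}_j$ be the $j$-th largest priority among the $n$ groups other than $i$. Define
$$
u=\frac1{n+1}\sum_{i=0}^n\sum_{j=1}^n a_j\,\frac{\gamma\,y_i}{\max\{\gamma,\|y_i\|,Y^{(i)}_j\}},\qquad \phi=\eta\,\mathbb E_U[u].\tag{Signed-clip}
$$
The parameters are
$$
\Gamma=36\Lambda^2n^4,\qquad \gamma=\Gamma\Big(\varepsilon+\frac{\sigma_0^2}{\varepsilon}\Big),\qquad \mathcal L=\frac{24L_0\sigma_0^2}{B\varepsilon^2}+45\Lambda^2n^6(L_0+L_1\gamma),\qquad \eta=\frac1{18\mathcal L}.
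$$
The average over $U$ only makes the rule deterministic. The proof applies equally to one fresh draw of $U$ per iteration.

**Relation to SGD.** If no priority exceeds $\gamma$, then $u$ is the ordinary average of the $y_i$. The signed coefficients matter only when clipping is active.

**Optimal leading term.** As $\varepsilon\to0$ with $L_0,\sigma_0>0$, the expected number of samples is $O(\Delta L_0\sigma_0^2/\varepsilon^4)$. This matches the lower bound for smooth objectives with bounded variance [ACD+23].

**Small batches do not save samples.** The factor $e^{C\sigma_1^2/B}$ is polynomial in $\sigma_1$ for $B\gtrsim\sigma_1^2/\log\sigma_1$, and exponential at the critical batch size. Theorem 7 shows that such a factor is necessary in the term $\Delta L_1/\varepsilon$.

## 5 Key technical ideas

Fix a point with gradient $\nabla\ne0$, and let $y$ be one group average. Write
$$\mu=\|\nabla\|,\qquad R=\|y\|,\qquad m=\mathbb ER,\qquad v=\mathbb ER^2.$$
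Then $\mu\le m$ and $m^2\le v\le\sigma_0^2/G+S^2\mu^2$.

### 5.1 Measuring the clipping bias on a quantile scale

For a threshold $t>0$, put
$$
Z(t)=\mathbb E\Big[\frac{y}{\max\{t,R\}}\Big],\qquad p(t)=\mathbb E\min\{1,R/t\}=\Pr[R/U>t].
$$
The next lemma bounds the bias of $Z(t)$ in terms of $p(t)$. This is useful because order statistics control $p(t)$ without knowledge of the gradient's scale.

**Lemma 3.** *For every $t>0$, $\ \|Z(t)-p(t)\nabla/m\|\le2v\,p(t)^2/m^2$.*

*Proof.* Write $p=p(t)>0$. Since $(x-1)_+\le x^2/4$,
$$
\|\nabla/t-Z(t)\|\le\mathbb E(R/t-1)_+=m/t-p\le v/(4t^2).\tag{3}
$$
Also $\|\nabla/t-p\nabla/m\|\le m/t-p$, because $\mu\le m$. The error in the lemma is therefore at most $v/(2t^2)$, which suffices if $t\ge m/(2p)$.

If $t<t':=m/(2p)$, then monotonicity and (3) give $p\ge p(t')\ge2p-vp^2/m^2$. Hence $p\le vp^2/m^2$. As $\|Z(t)\|\le p$, the error is at most $2p$, which again suffices. ∎

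The signal in Lemma 3 is linear in $p$ and the error is quadratic. Clipping is thus safe at thresholds with $p\lesssim1/S^2$.

### 5.2 Simulating a threshold that is rarely observed

The largest of $n$ priorities only reaches $p\approx1/n$. A signed mixture of order statistics can instead reproduce any polynomial density of degree less than $n$. The density $A$ is concentrated at $p\approx1/n^2$.

**Lemma 4.** *We have $\mathbb Eu=\kappa(\nabla+e)$, where*
$$
\|e\|\le\frac{2\sigma_0^2}{\gamma}+\frac89\mu,\qquad \kappa\ge\frac{\gamma}{2\gamma+4n^2v/\mu}.
$$

*Proof.* The function $p$ is continuous and nonincreasing. Let $t(s)=\inf\{t>0:p(t)\le s\}$. A priority has the law of $t(\cdot)$ evaluated at a uniform variable. Hence $Y^{(0)}_j$ has the law of $t(\cdot)$ evaluated at a variable with density $\beta_j$, and it is independent of $y_0$. By symmetry and linearity,
$$
\mathbb Eu=\gamma\,\mathbb E Z(\Theta),\qquad \Theta=\max\{\gamma,t(V)\},
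$$
where $V$ has density $A$. Continuity gives $p(\Theta)=\bar V:=\min\{V,p(\gamma)\}$. By Lemma 3, $\mathbb Eu=\kappa(\nabla+e)$ with
$$
\kappa=\frac\gamma m\,\mathbb E\bar V,\qquad\|e\|\le\frac{2v}m\cdot\frac{\mathbb E\bar V^2}{\mathbb E\bar V}.
$$

The last ratio is at most $p(\gamma)\le m/\gamma$. It is also at most $\rho$. Indeed, write $\bar V=V\omega(V)$ with $\omega$ nonincreasing and at most $1$. Chebyshev's association inequality, under the density proportional to $sA(s)$, gives
$$\mathbb E\bar V^2\le\mathbb E[V^2\omega(V)]\le\rho\,\mathbb E[V\omega(V)].$$
Apply the first bound to the additive part of $v$ and the second to its multiplicative part. This gives $\|e\|\le2\sigma_0^2/\gamma+2\rho S^2\mu$, and $2\rho S^2\le8/9$ by (2).

Since $A\le n^2$, we have $\Pr[V\ge1/(2n^2)]\ge1/2$. By Cauchy–Schwarz, $p(\gamma)\ge\mathbb E[R/(\gamma+R)]\ge m^2/(\gamma m+v)$. Therefore
$$\kappa\ge\frac{\gamma}{\max\{4n^2m,\ 2\gamma+2v/m\}}.$$
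The claim follows from $m\le v/m\le v/\mu$. ∎

The relative bias from multiplicative noise is thus at most $8/9$, however large the gradient is. Appendix B adds a second-moment bound and completes the proof of Theorem 1.

## 6 The limits of memoryless rules under multiplicative noise

We state the lower bounds for $d=1$ and $\sigma_0=0$. Those for general rules extend to any dimension by letting the objective and oracle involve only the first coordinate.

Call $\phi$ *positive* if it is odd and
$$|\phi(g_1,\dots,g_B)|\le\phi(|g_1|,\dots,|g_B|).$$
Every odd rule that is nondecreasing in each sample is positive. This covers clipped or normalized means, medians and trimmed means, per-sample clipping, and majority votes. A rule $\sum_ih_i(|g_1|,\dots,|g_B|)\,g_i$ with $h_i\ge0$ is positive as well.

**Theorem 5.** *Let $\phi$ be bounded and $F(x)=L_0x^2/2$ with $L_0>0$. Suppose that either*

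1. *$\sigma_1>\cot(\pi/4B)$, which holds whenever $B\le\pi\sigma_1/4$; or*
2. *$\phi$ is positive and $B\le\sigma_1^2\ln2$.*

*Then there are an oracle satisfying Assumption 3, a sign $s$, and constants $x_0,c>0$ such that, for all $D>0$ and all $x_1$ with $sx_1\ge x_0+D$,*
$$
\Pr\big[sx_t\ge sx_1-D\text{ for all }t\big]\ge1-e^{-cD}.
$$

On quadratics, an unbounded rule such as plain SGD works with $B=1$. On the full $(L_0,L_1)$-smooth class, unbounded steps do not remove the obstruction.

**Proposition 6.** *Let $\sigma_1>\cot(\pi/4B)$ and $L_0,L_1,\varepsilon>0$. For every rule, bounded or not, there is a finite $\Delta$ such that the supremum of $\mathbb E[T_\varepsilon]$ over problems satisfying Assumptions 1–3 is infinite.*

Both results choose the initial gap after the rule. The next one allows the rule to be tuned to the gap.

**Theorem 7.** *Fix $\alpha\in(0,1)$ and let $c_\alpha=16^{-1/(1-\alpha)}/\sqrt3$. Suppose that $c_\alpha\sigma_1\ge1$ and $K:=\Delta L_1/\varepsilon\ge8$. For every rule with $|\phi|\le1/L_1$, there is a convex $(0,L_1)$-smooth problem satisfying Assumptions 1–3 on which, with probability at least $1-e^{-2}$,*
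$$
T_\varepsilon\ge\frac K{256}\min\Big\{K^\alpha,\ \exp\Big(\frac{c_\alpha^2\sigma_1^2}{4B}\Big)\Big\}.
$$
*If $B\le c_\alpha\sigma_1$, the bound improves to $K^{1+\alpha}/256$.*

On this class, Theorem 1 gives $\mathbb E[T_\varepsilon]\le Ke^{C(1+\sigma_1^2/B)}$. For large $K$, the two results agree up to the constant in the exponent and a constant factor. We do not determine the best constant in the critical batch size, which lies asymptotically between $\pi/4$ and $6$.

We prove Theorem 5 here, and the other two results in Appendix C. All laws below have finite support. A law is *admissible* if its variance is at most $\sigma_1^2$ times its squared mean. Define
$$
f(P)=\mathbb E_{P^{\otimes B}}[\phi],\qquad P_q=(1-q)P_0+q\delta_y.
$$
For fixed $P_0$ and $y$, the map $q\mapsto f(P_q)$ is a polynomial of degree at most $B$. *Reflecting* means replacing $x$ by $-x$ and $\phi(g)$ by $-\phi(-g)$.

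**Lemma 8 (Adding an atom).** *Let $1/(1+\sigma_1^2)<q_0<1$.*

1. *There is $C_0>1$ with the following property. If $r>0$, $P_0$ is supported in $[-r,r]$, and $|y|\ge C_0r$, then $P_{q_0}$ is admissible. Its mean has the sign of $y$ and modulus at least $r$.*
2. *If $q_0<\sin^2(\pi/4B)$, there is $\zeta\in(0,\pi/2)$ with the following property. If $h$ is a polynomial of degree at most $B$, $|h|\le M$ on $[0,1]$, and $h(0)\le-M\cos\zeta$, then $h(q_0)\le-M\sin\zeta$.*

*Proof.* The mean of $P_{q_0}$ is within $r$ of $q_0y$, and its second moment is at most $q_0y^2+r^2$. The first claim follows because $1/q_0<1+\sigma_1^2$.

For the second, assume $M>0$. Put $\theta_0=2\arcsin\sqrt{q_0}$ and $2\zeta=\pi/2-B\theta_0>0$. The function $\psi(\theta)=-h(\sin^2(\theta/2))/M$ is a trigonometric polynomial of degree at most $B$, bounded by $1$. By the Bernstein–Szegő inequality (Appendix A), $\arccos\psi$ is $B$-Lipschitz. Hence $\arccos\psi(\theta_0)\le\zeta+B\theta_0=\pi/2-\zeta$. ∎

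*Proof of Theorem 5.* Let $M=\sup_P|f(P)|$, where the supremum includes inadmissible laws. If $M=0$, the rule never moves under exact gradients, and we are done. Otherwise we find $P_0$ and $q_0>1/(1+\sigma_1^2)$ such that
$$
\sup_y f(P_{q_0})<0.\tag{4}
$$

In case 1, choose $q_0$ as in Lemma 8(2). After reflecting if necessary, some $P_0$ has $f(P_0)\le-M\cos\zeta$. The lemma gives (4).

In case 2, we have $(1+\sigma_1^{-2})^B<2$, so we can choose $q_0$ with $(1-q_0)^B>1/2$. Positivity implies $\mathbb E_{P^{\otimes B}}|\phi|\le M$ for all $P$. It also implies that $f(P_0)$ can be made arbitrarily close to $-M$ with $P_0$ supported in $(-\infty,0]$. Use $\phi=|\phi|-2\max\{-\phi,0\}$, and keep in the last term only the event that all samples come from $P_0$. This gives
$$f(P_{q_0})\le M+2(1-q_0)^Bf(P_0),$$
and (4) follows.

For each large $x$, choose $y$ so that $P_{q_0}$ has mean $L_0x$. By Lemma 8(1), this is a valid oracle on some half-line $x\ge x_0$. Use exact gradients elsewhere. On that half-line the increments are bounded and, by (4), have uniformly positive mean. Lemma 9 in Appendix A finishes the proof. ∎

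## A Auxiliary Lemmas

We use two classical inequalities [BE95, §5.1].

- **Markov.** A polynomial $h$ of degree at most $r$ satisfies $\max_{[0,1]}|h'|\le2r^2\max_{[0,1]}|h|$.
- **Bernstein–Szegő.** A real trigonometric polynomial $\psi$ of degree at most $r$ with $|\psi|\le1$ satisfies $(\psi')^2\le r^2(1-\psi^2)$.

**Lemma 9 (Escape).** *Suppose that, whenever $x_t\ge x_1-D$, the increment $x_{t+1}-x_t$ has modulus at most $\lambda$ and conditional mean at least $c>0$. Then*
$$\Pr[\exists t:x_t<x_1-D]\le e^{-2cD/\lambda^2}.$$

*Proof.* By Hoeffding's lemma, $\exp(-2c(x_t-x_1)/\lambda^2)$, stopped when first $x_t<x_1-D$, is a nonnegative supermartingale. Apply the maximal inequality. ∎

**Lemma 10 (Effective degree).** *Let $|\phi|\le\lambda$ and $\ell>0$. For any $P_0$ and $y$, there is a polynomial $h$ of degree at most $\ell$ such that*
$$|f(P_q)-h(q)|\le3\lambda e^{-\ell^2/4B}\qquad\text{for all }q\in[0,1].$$

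*Proof.* Conditioning on which samples come from the added atom gives
$$f(P_q)=\sum_{z\in\{0,1\}^B}\Phi(z)q^{|z|}(1-q)^{B-|z|},\qquad |\Phi|\le\lambda.$$
Put $q=\sin^2(\theta/2)$ and regard $\Phi$ as a diagonal matrix. Then $f(P_q)=\langle b,\Phi b\rangle$ for the unit vector $b=(\cos\frac\theta2,\sin\frac\theta2)^{\otimes B}$. With $e_\pm=\frac12(1,\mp i)$,
$$
b=\sum_{s\in\{\pm1\}^B}e^{i\theta(s_1+\dots+s_B)/2}\,e_{s_1}\otimes\dots\otimes e_{s_B}.
$$
The summands are orthogonal, each with squared norm $2^{-B}$. Let $\tilde b$ keep those with $|\sum_j s_j|\le\ell$. Then $\|\tilde b\|\le1$, and Hoeffding's inequality gives $\|b-\tilde b\|^2\le2e^{-\ell^2/2B}$.

Thus $\langle\tilde b,\Phi\tilde b\rangle$ is within $2\sqrt2\,\lambda e^{-\ell^2/4B}$ of $f(P_q)$. It is a real trigonometric polynomial, whose frequencies $\frac12\sum_j(s_j-s_j')$ are integers of modulus at most $\ell$. Its even part obeys the same error bound and is a polynomial of degree at most $\ell$ in $\cos\theta=1-2q$. ∎

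## B Proofs for the convergence result

### B.1 Constructing the coefficients

*Proof of Lemma 2.* For $j\ge1$, define the shifted Jacobi polynomials
$$E_j(p)=P^{(1,0)}_{j-1}(1-2p),\qquad \tilde E_j(p)=P^{(2,0)}_{j-1}(1-2p),$$
and set $\tilde E_0=0$. The standard orthogonality and contiguity relations [Sze75, Ch. IV] read
$$
\int_0^1pE_iE_j=\frac{\delta_{ij}}{2j},\qquad\int_0^1p^2\tilde E_i\tilde E_j=\frac{\delta_{ij}}{2j+1},\qquad2jE_j=(j+1)\tilde E_j-(j-1)\tilde E_{j-1}.
$$
With $N=k+1$, let
$$
Q=\sum_{j=1}^k2j^2(N^2-j^2)E_j=\sum_{j=1}^kj(j+1)(2j+1)\tilde E_j.
$$
Then
$$
\int_0^1 pQ^2=2\sum_{j=1}^kj^3(N^2-j^2)^2=\frac{N^2(N^2-1)^2(N^2+2)}{12},
$$
$$
\int_0^1 p^2Q^2=\sum_{j=1}^kj^2(j+1)^2(2j+1)=\frac{N^2(N^2-1)^2}3.
$$
The density $A=Q^2/\int_0^1 Q^2$ therefore has $\rho=4/(N^2+2)$. It has degree $n-1$, so it lies in the span of the $\beta_j$. Markov's inequality applied to $2\int_0^pA-1$ gives $A\le n^2$.

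To bound $\Lambda$, expand $A$ in the Chebyshev polynomials $\mathsf T_l(1-2p)$, $l<n$. Each coefficient has modulus at most $2n^2$. The identity
$$\mathsf T_l(1-2p)=\sum_{i=0}^l(-1)^i\binom{2l}{2i}p^i(1-p)^{l-i}$$
shows that the Bernstein coefficients of $\mathsf T_l(1-2p)$ in degree $l$ have modulus at most $4^l$. Raising the degree to $n-1$ replaces them by convex combinations. The Bernstein coefficients of $A$ are $na_j$, so $n|a_j|\le2n^2\sum_{l<n}4^l\le n^24^n$. ∎

### B.2 Deriving the descent inequality

We use the notation of Section 5 and assume $\mu\ge\varepsilon$. Since $S\le n$,
$$
v/\mu\le\gamma/\Gamma+n^2\mu.\tag{5}
$$
Lemma 4, together with $2\sigma_0^2/\gamma\le\varepsilon/18$, now gives
$$
\langle\nabla,\mathbb Eu\rangle\ge\frac{\kappa\mu^2}{18},\qquad\kappa\ge\frac\gamma{3\gamma+4n^4\mu}.\tag{6}
$$

**Lemma 11.** *If $\mu\ge\varepsilon$, then*
$$\mathbb E\|u\|^2/\kappa\le24\sigma_0^2/B+44\Lambda^2n^6\mu\min\{\mu,\gamma\}.$$

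*Proof.* Let $u_i$ be the inner sum in (Signed-clip), so that $u$ is the average of the $u_i$. Let $c_i=\gamma y_i/\max\{\gamma,\|y_i\|\}$, with average $\bar c$. Always $\|u_i\|\le\Lambda\|c_i\|$. Moreover, $u_i=c_i$ unless another group has priority above $\gamma$.

*Case 1: $\mu\le\gamma/\Gamma$.* Here $\kappa\ge1/4$ and $m\le v/\mu\le2n^2\gamma/\Gamma$. By (3), $\|\mathbb Ec_0\|\le\mu+v/(4\gamma)\le2\mu$. Hence $\mathbb E\|\bar c\|^2\le4\mu^2+v/(n+1)$. Convexity, independence of the groups, and a union bound give
$$
\mathbb E\|u-\bar c\|^2\le\mathbb E\|u_0-c_0\|^2\le4\Lambda^2v\cdot\frac{nm}\gamma\le\frac{2v}{9n}\le\frac v{2(n+1)}.
$$
Using (2), we obtain
$$\mathbb E\|u\|^2\le8\mu^2+\frac{3v}{n+1}\le\frac{6\sigma_0^2}B+11n\mu^2,$$
which proves the claim in this case.

*Case 2: $\mu>\gamma/\Gamma$.* Since $\gamma/\Gamma\ge\sigma_0$, we have $v\le2n^2\mu^2$. Hence
$$\mathbb E\|u\|^2\le\Lambda^2\min\{v,\gamma^2\}\le2\Lambda^2n^2\min\{\mu,\gamma\}^2.$$
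By (6), $1/\kappa\le7n^4\max\{1,\mu/\gamma\}$. The product of these bounds is $14\Lambda^2n^6\mu\min\{\mu,\gamma\}$. ∎

### B.3 Proof of Theorem 1

We have $\|\phi\|\le\eta\Lambda\gamma\le1/L_1$, so (1) applies to every step. Suppose $\mu=\|\nabla F(w_t)\|\ge\varepsilon$. Lemma 11 and $24\sigma_0^2/\varepsilon\le\gamma$ imply
$$(L_0+L_1\mu)\,\mathbb E\|u\|^2\le\mathcal L\kappa\mu^2.$$
Let $\mathbb E_t$ denote expectation given the past. By (1), (6) and Jensen's inequality,
$$
\mathbb E_tF(w_{t+1})-F(w_t)\le-\frac{\eta\kappa\mu^2}{18}+\frac{\eta^2\mathcal L\kappa\mu^2}2\le-\frac\eta{36}\cdot\frac{\gamma\mu^2}{3\gamma+4n^4\mu}.\tag{7}
$$
The last fraction increases with $\mu$, and is at least $\varepsilon^2/4$ at $\mu=\varepsilon$. Sum (7) over $t\le\min\{T_\varepsilon,T\}$, take expectations, and let $T\to\infty$. This gives
$$
\mathbb E[T_\varepsilon]\le\frac{144\Delta}{\eta\varepsilon^2}=\frac{2592\,\mathcal L\Delta}{\varepsilon^2}.
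$$
The stated bound follows because $\Lambda\le n^24^n$ and $n\le7+72\sigma_1^2/B$.

In deriving (7), the condition $\mu\ge\varepsilon$ was used only on terms containing $\sigma_0$. If $\sigma_0=0$, then (7) holds for all $\mu>0$. It also holds for $\mu=0$, where the rule does not move. Summing over all $t$ shows that the fractions in (7) are almost surely summable. Hence $\nabla F(w_t)\to0$ almost surely. ∎

## C Proofs of the remaining lower bounds

For $\mu>0$, define the *ramp*
$$
F_\mu(x)=\begin{cases}(2\mu/L_1)\,e^{L_1x/2},&x\le0,\\ 2\mu/L_1+\mu x,&x\ge0.\end{cases}
$$
It is convex with infimum $0$. It is $(0,L_1)$-smooth, because $\log F_\mu'$ is $(L_1/2)$-Lipschitz and $e^s-1\le2s$ on $[0,1/2]$. We start at $x_1=\Delta/(2\mu)$, which satisfies Assumption 1 when $\mu\le\Delta L_1/4$. Any admissible law with mean $\mu$ can serve as the oracle on $x\ge0$. On $x<0$ we use exact gradients.

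### C.1 Proof of Theorem 7

Set
$$
\lambda=1/L_1,\qquad\ell=c_\alpha\sigma_1,\qquad\beta=256^{-1/(1-\alpha)},\qquad q_0=3/\sigma_1^2=\beta/\ell^2,\qquad m_*=\Delta L_1/16.
$$
Let $\xi=0$ if $B\le\ell$, and $\xi=3e^{-\ell^2/4B}$ otherwise. Define
$$
\operatorname{size}(P)=\max\Big\{2\varepsilon,\ \mathbb E_P|g|,\ q_0\max_{g\in\operatorname{supp}P}|g|\Big\},\qquad H=\sup_P\frac{|f(P)|}{\operatorname{size}(P)^\alpha}<\infty.
$$

**The rule is slow if $H$ is small.** Suppose that
$$H(2\varepsilon)^\alpha\le\lambda\max\{8\xi,\ 2(2\varepsilon/m_*)^\alpha\}.\tag{8}$$
Use the ramp $F_{2\varepsilon}$ with exact gradients. While $x_t\ge0$, each step has length at most $H(2\varepsilon)^\alpha\le\lambda\max\{8\xi,64K^{-\alpha}\}$. The iterates must travel at least $x_1=\lambda K/4$. Both claimed bounds follow.

**The rule moves uphill if $H$ is large.** Suppose that (8) fails. After reflecting if necessary, choose $P_0$ with $f(P_0)\le-\frac34W$, where $m=\operatorname{size}(P_0)$ and $W=Hm^\alpha$. Then $W>8\xi\lambda$ and $W>2\lambda(m/m_*)^\alpha$. Since $\frac34W\le\lambda$, it follows that
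$$
m\le m_*,\qquad W\ge2\lambda m/m_*.\tag{9}
$$

Add an atom at $y=3m/q_0$. Then $\operatorname{size}(P_q)\le3m(1+q/q_0)$, so for $q\in[0,1]$,
$$
|f(P_q)|\le3W(1+q/q_0)^\alpha\le3W\beta^{-\alpha}(1+\ell^2q).
$$
There is a polynomial $h$ of degree at most $\ell$ within $\xi\lambda\le W/8$ of $f(P_q)$ on $[0,1]$. For $B\le\ell$ take $h(q)=f(P_q)$, and otherwise use Lemma 10. In particular, $|h(q)|\le4W\beta^{-\alpha}(1+\ell^2q)$.

To remove the growth in $q$, let $r=\lceil\ell\rceil$ and use the Fejér kernel
$$
J(q)=\left(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\right)^2,\qquad q=\sin^2(\theta/2).
$$
This is a polynomial in $q$ of degree $r-1\le\ell$, with $J(0)=1$ and $0\le J(q)\le\min\{1,1/(\ell^2q)\}$. Thus $hJ$ has degree at most $2\ell$ and modulus at most $8W\beta^{-\alpha}$ on $[0,1]$. By Markov's inequality,
$$
h(q_0)J(q_0)\le h(0)+64\ell^2W\beta^{-\alpha}q_0\le-\tfrac58W+\tfrac14W.
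$$
As $0\le J\le1$, this forces $h(q_0)\le-\frac38W$. Hence $f(P_{q_0})\le-W/4$.

The law $P_{q_0}$ has mean $\mu\in[2m,4m]$, and its second moment is at most $10m^2/q_0\le\sigma_1^2\mu^2$. It is therefore admissible, and $\varepsilon<\mu\le\Delta L_1/4$. Use it on the ramp $F_\mu$, where $x_1\ge\Delta/(8m)$. By Lemma 9 and (9), the probability of ever reaching $x<0$ is at most
$$
\exp\Big(-\frac{Wx_1}{2\lambda^2}\Big)\le\exp\Big(-\frac{\Delta L_1}{8m_*}\Big)=e^{-2}.
$$
Outside this event, $T_\varepsilon=\infty$. ∎

### C.2 Proof of Proposition 6

If $\phi(2\varepsilon,\dots,2\varepsilon)=0$, the rule never moves on $F_{2\varepsilon}$ with exact gradients. Next, suppose that some admissible $P$ with mean $\mu$ has $|\mu|\ge2\varepsilon$ and $\mu f(P)<0$. The rule takes finitely many values under $P$, so Lemma 9 gives $\Pr[T_\varepsilon=\infty]>0$ on a possibly reflected ramp. We may assume that neither case occurs.

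**The steps must grow polynomially.** Let $M(r)$ be the supremum of $|f(P)|$ over laws supported in $[-r,r]$. Then $M(2\varepsilon)>0$. Take $q_0,C_0,\zeta$ from Lemma 8. For all $r\ge2\varepsilon$,
$$M(r)\le M(C_0r)\cos\zeta.$$
Otherwise, adding an atom at $\pm C_0r$ to a nearly extremal law would give an admissible law of the kind just excluded. Iterating this inequality, we find $a>0$ such that, for all large $r$, some tuple in $[-r,r]^B$ has $|\phi|\ge r^a$.

**Such steps can be chained.** Let $F'(x)=(L_0/L_1)\sinh(L_1x/2)$. At a point $x$ of large modulus, put $r=|F'(x)|^{1/2}$ and choose a tuple as above. Let $P_0$ be the empirical law of its entries, and choose $y$ so that $P_{q_0}$ has mean $F'(x)$. This law is admissible by Lemma 8(1).

With probability at least $c=((1-q_0)/B)^B$, the batch equals the chosen tuple. The next iterate then has modulus at least $r^a-|x|\ge x^2$. Starting from a fixed large $z_1$, we obtain a deterministic path with $|z_{j+1}|\ge z_j^2$. Use these laws at the points $z_j$, and exact gradients elsewhere. The first $j$ steps follow the path with probability at least $c^j$.

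**The return is slow.** For each $j$, modify the problem outside $[-|z_j|,|z_j|]$. Moving outward, let $\log|F'|$ decrease at rate $L_1/2$ until $|F'|=2\varepsilon$, and keep $F'$ constant afterwards. Use exact gradients on the modified region. If $z_1$ is large enough, $F'$ is constant on each of the two rays $|x|\ge3|z_j|$.

Each modified function satisfies $|F''|\le\frac12(L_0+L_1|F'|)$ almost everywhere, which implies Assumption 2 by Grönwall's inequality. All of them have the same initial gap $\Delta=F(z_1)-F(0)$. On the two rays, steps have length at most
$$\lambda=\max_{s=\pm1}|\phi(2s\varepsilon,\dots,2s\varepsilon)|\in(0,\infty).$$
The $j$-th problem therefore has
$$
\mathbb E[T_\varepsilon]\ge c^j\,\frac{z_j^2-3|z_j|}{\lambda}.
$$
Since $|z_j|$ grows at least doubly exponentially, the right side tends to infinity. ∎
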